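\documentclass[letterpaper, 10 pt, conference]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb}

\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\neigh}[1]{\mathcal{N}_{#1}}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\osc}{\operatorname{osc}}

\title{A Maximum-Principle Proof of Self-triggered Practical Consensus
under Bounded Denial-of-Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Senejohnny, Tesi and De Persis showed that a self-triggered network with
ternary controls reaches practical consensus in finite time under
Denial-of-Service (DoS) on a shared medium, provided that the average
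frequency and duration of the attack are small enough for the mean DoS-free
gap to exceed every retry period. We give a short, self-contained proof of
this theorem that needs no Lyapunov function and no estimate of the
disagreement between samples. A moving node always stops short of the mean of
its neighbors. Hence the node that oscillates most must come to rest, and
then all nodes do. A pigeonhole count locates the final state. The proof also
covers every directed graph in which each node has a neighbor. It gives no
bound on the convergence time.
\end{abstract}

\section{Introduction}

Agents that coordinate over a shared channel are exposed to Denial-of-Service
(DoS), in which an attacker blocks the channel at times of its own choosing.
A widely used model, due to De Persis and Tesi \cite{DT}, leaves the strategy
of the attacker free and bounds only how often and for how long it acts on
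average.

Senejohnny, Tesi and De Persis \cite{STD} studied the self-triggered ternary
protocol of De Persis and Frasca \cite{DF} under this model. Their main
theorem, \cite[Theorem 2]{STD}, gives practical consensus in finite time on
an undirected connected graph when
\[
\frac{1}{\tau_d}+\frac{\Delta_*}{\tau_f}<1 .
\]
Here $1/\tau_d$ bounds the average fraction of time under attack, $1/\tau_f$
bounds the average attack frequency, and $\Delta_*$ is the longest retry
period of a node. The purpose of this paper is to prove that theorem more
simply.

The proof in \cite{STD} first shows that the nodes stop moving, and then that
they stop in the right set. The first step imports the Lyapunov analysis of
\cite{DF}. One differentiates a quadratic energy, using the symmetry of the
graph, and shows that a sampled disagreement keeps its sign and half of its
size until the next sample. Later work on independently jammed links
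\cite{STD2} and on randomized transmissions \cite{CKHI} follows the same
route. The second step is a Persistency-of-Communication estimate, obtained
by prolonging each DoS interval and measuring what remains. Versions for
periodic transmissions appear in \cite[Lemma 1]{FT} and, as a count of failed
attempts, in \cite[Lemma 3]{FCITD}.

We keep the two-step plan of \cite{STD} and replace the Lyapunov analysis by
one observation. Whenever a node moves, it covers exactly one quarter of the
way to the sampled mean of its neighbors. A node that never stops therefore
oscillates strictly less than that mean. But a mean oscillates no more than
the worst of its terms, so the node that oscillates most must stop. Its
oscillation is then zero, and so is that of every other node. For the second
step it is enough to find one long DoS-free interval, and the condition above
says precisely that the bound on the mean length of such intervals exceeds
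$\Delta_*$.

These ideas have classical antecedents. Inspecting an extremal node is the
discrete maximum principle, and trapping asynchronous iterates in shrinking
intervals goes back to \cite{CM,BT}. For ternary protocols, Matsume, Wang and
Ishii \cite{MWI} write a variant on directed graphs as an iteration of convex
combinations, and \cite{MWI,SSDT} track extreme states to bound the
disagreement when some nodes misbehave, under connectivity assumptions. Our
contribution is to apply the maximum principle to the \emph{oscillation in
time} of each node, which gives termination directly and without connectivity.
The count in our second step is a rearrangement of those in
\cite{STD,FT,FCITD}. No result from these works is used in the proofs.

Section II describes the network and the attack. Section III states and
proves the results. Section IV works through a small example, and Section V
concludes.

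\emph{Notation}. For a set $S\subset\R$, $|S|$ is its Lebesgue measure. For a
bounded function $f:[0,\infty[\,\to\R$ we write
\[
\osc f:=\limsup_{t\to\infty}f(t)-\liminf_{t\to\infty}f(t).
\]

\section{Problem Formulation}

\subsection{Distributed Control System}

Let $I=\{1,\dots,n\}$ be the set of nodes. Node $i$ polls a nonempty set
$\neigh{i}\subseteq I\setminus\{i\}$ of neighbors. We put
$d_i:=|\neigh{i}|$, the number of these neighbors, and write $d_{\min}$ and
$d_{\max}$ for the extreme values of $d_i$. The graph may be directed. The
undirected connected graphs of \cite{STD} are a special case.

Each node carries a state $x_i\in\R$, a control $u_i\in\{-1,0,+1\}$ and a
clock $\theta_i$, with $\theta_i(0)=0$. While the clock is positive,
\begin{equation}\label{eq:flow}
\dot x_i=u_i,\qquad \dot u_i=0,\qquad \dot\theta_i=-1 .
\end{equation}
When the clock is zero, the node makes an \emph{attempt} to measure
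\[
\ave_i(t):=\sum_{j\in\neigh{i}}\big(x_j(t)-x_i(t)\big).
\]
Given a sensitivity $\eps>0$, \emph{practical consensus} means that the state
lies in
\begin{equation}\label{eq:E}
\E:=\Big\{x\in\R^n:\ \Big|\sum_{j\in\neigh{i}}(x_j-x_i)\Big|<\eps
\ \ \forall\, i\in I\Big\}.
\end{equation}

\subsection{Denial-of-Service}

An attack is a finite or infinite sequence of intervals
\[
H_q:=\{h_q\}\cup[h_q,h_q+\tau_q[\,,
\]
with $h_0\ge0$, $\tau_q\ge0$ and $h_{q+1}>h_q+\tau_q$. An attempt is
\emph{denied} if it falls in some $H_q$, and is \emph{successful} otherwise.
For $0\le\tau\le t$, let
\[
\Xi(\tau,t):=[\tau,t]\cap\bigcup_q H_q,\qquad
\Theta(\tau,t):=[\tau,t]\setminus\Xi(\tau,t),
\]
and let $\nu(\tau,t)$ be the number of onsets $h_q$ in $[\tau,t[$.

\begin{assumption}[DoS frequency]\label{as:f}
For some $\eta\ge0$ and $\tau_f>0$, and all $0\le\tau\le t$,
\[
\nu(\tau,t)\le\eta+\frac{t-\tau}{\tau_f}.
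\]
\end{assumption}

\begin{assumption}[DoS duration]\label{as:d}
For some $\kappa\ge0$ and $\tau_d>1$, and all $0\le\tau\le t$,
\[
|\Xi(\tau,t)|\le\kappa+\frac{t-\tau}{\tau_d}.
\]
\end{assumption}

\subsection{Discussion}

Let $\Delta_*:=\eps/(4d_{\min})$. The condition imposed in \cite{STD} is
\begin{equation}\label{eq:cond}
\frac{1}{\tau_d}+\frac{\Delta_*}{\tau_f}<1,
\quad\text{that is,}\quad
\tau_f\Big(1-\frac{1}{\tau_d}\Big)>\Delta_* .
\end{equation}
We shall use the second form. In the long run, at least a fraction
$1-1/\tau_d$ of the time is free of DoS, and this free time is cut at most
once per $\tau_f$ time units. The product of the two numbers is thus a lower
bound on the mean length of a DoS-free gap.

\section{Main Results}

\subsection{Consensus Protocol}

In the protocol of \cite{STD}, an attempt of node $i$ at time $s$ leaves
$x_i$ unchanged and has one of two outcomes. If the attempt is successful and
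$|\ave_i(s)|\ge\eps$, the node starts a \emph{move}:
\begin{equation}\label{eq:move}
u_i(s^+)=\sign(\ave_i(s)),\qquad
\theta_i(s^+)=\frac{|\ave_i(s)|}{4d_i}.
\end{equation}
If the attempt is denied, or if $|\ave_i(s)|<\eps$, it starts a
\emph{pause}:
\begin{equation}\label{eq:pause}
u_i(s^+)=0,\qquad \theta_i(s^+)=\frac{\eps}{4d_i}.
\end{equation}
Either lasts until the next attempt of that node, which comes at least
\[
\delta:=\frac{\eps}{4d_{\max}}
\]
time units later. Attempts therefore do not accumulate, and each $x(0)$
determines a unique continuous solution $x(t)$ for all $t\ge0$.

The first result needs no assumption on the attack.

\begin{proposition}\label{prop:rest}
(\emph{Termination})
For every $x(0)\in\R^n$ and every attack, each node makes only finitely many
moves under \eqref{eq:flow}, \eqref{eq:move} and \eqref{eq:pause}. \qedp
\end{proposition}

The second is the main theorem of \cite{STD}, with its hypotheses on the
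graph relaxed.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:flow}, \eqref{eq:move} and \eqref{eq:pause} on any graph,
directed or not, in which every node has at least one neighbor. Let the
attack satisfy Assumptions \ref{as:f} and \ref{as:d}, with $\tau_f$ and
$\tau_d$ obeying \eqref{eq:cond} and with any $\eta$ and $\kappa$. Then for
every $x(0)\in\R^n$ there are $T<\infty$ and $x^*\in\E$ such that $x(t)=x^*$
for all $t\ge T$. \qedp
\end{theorem}

\begin{remark}\label{rem:compare}
The analysis of \cite{STD,DF} rests on three ingredients:
\begin{enumerate}
\item[i)] the function $V=\frac12x^\top Lx$, where $L$ is the Laplacian, and
the identity $\dot V=-\sum_iu_i\ave_i$, which uses $L=L^\top$;
\item[ii)] a bound on the drift of $\ave_i$ between samples, which gives
$u_i\ave_i\ge\eps/2$ throughout each move;
\item[iii)] a waiting-time estimate for prolonged DoS intervals.
\end{enumerate}
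Below, i) and ii) are not needed, and iii) shrinks to a single ratio.

In particular, ii) is not present in disguise, since the proof still works
where ii) is false. Replace the constant $4$ by any $c>1$ in \eqref{eq:move},
\eqref{eq:pause}, $\delta$ and $\Delta_*$. The proof applies with the
fraction $1/c$ in place of $1/4$ and the margin $(c-1)\delta$ in place of
$3\delta$. Yet for $1<c<2$, two nodes on a single edge that start moving
together pass each other, after which $u_i\ave_i<0$ and $V$ increases. The
range $c>1$ is sharp: for $c=1$, $x(0)=(0,\eps)$ and no attack, the two nodes
swap places forever. \qedp
\end{remark}

\subsection{Convergence Analysis}

Let $m_i:=\frac{1}{d_i}\sum_{j\in\neigh{i}}x_j$ be the mean of the neighbors
of node $i$, so that $\ave_i=d_i(m_i-x_i)$. By \eqref{eq:move}, a move
started at time $s$ has $|m_i(s)-x_i(s)|\ge4\delta$ and carries $x_i$
monotonically from $x_i(s)$ to
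\begin{equation}\label{eq:quarter}
x_i(s)+\tfrac14\big(m_i(s)-x_i(s)\big).
\end{equation}
Thus \emph{every move has length at least $\delta$ and stops at least
$3\delta$ short of $m_i(s)$}.

\smallskip
\emph{Proof of Proposition \ref{prop:rest}}.
The point \eqref{eq:quarter} is a convex combination of the states at time
$s$. By induction on the moves, ordered by starting time, all states stay in
$[\min_jx_j(0),\max_jx_j(0)]$.

Choose $i$ with $\osc x_i$ largest. As $m_i$ is a mean of states,
\begin{equation}\label{eq:max}
\osc m_i\le\osc x_i .
\end{equation}
Suppose that node $i$ makes infinitely many moves. They have length at least
$\delta$ and $x_i$ is bounded, so infinitely many go up and infinitely many
go down. If an upward move starts at $s$, then
\[
x_i(t)\le\sup_{r\ge s}m_i(r)-3\delta\qquad\text{for all }t\ge s,
\]
because this holds during every upward move from $s$ on, and $x_i$ does not
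increase at other times. Letting $s\to\infty$ gives
$\limsup x_i\le\limsup m_i-3\delta$. In the same way, the downward moves give
$\liminf x_i\ge\liminf m_i+3\delta$. Hence $\osc x_i\le\osc m_i-6\delta$,
which contradicts \eqref{eq:max}.

So node $i$ stops, and $\osc x_i=0$. By the choice of $i$, every state
converges, and hence makes only finitely many moves of length at least
$\delta$. \qedp

\smallskip
\emph{Proof of Theorem \ref{thm:main}}.
By Proposition \ref{prop:rest}, from some time $T$ on the nodes only pause
and $x(t)$ equals a constant $x^*$. The set $\Theta(T,T+\ell)$ consists of at
most $1+\nu(T,T+\ell)$ intervals, since deleting $H_q$ from $[T,T+\ell]$ can
split a piece in two only if $T<h_q<T+\ell$. By Assumptions \ref{as:f} and
\ref{as:d}, for large $\ell$ the longest of them has length at least
\[
\frac{\ell\,(1-1/\tau_d)-\kappa}{1+\eta+\ell/\tau_f}
\ \xrightarrow[\ \ell\to\infty\ ]{}\
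\tau_f\Big(1-\frac1{\tau_d}\Big)>\Delta_* .
\]
Hence some DoS-free interval after $T$ is longer than $\Delta_*$. A pause
lasts at most $\Delta_*$, so every node $i$ makes a successful attempt in
this interval. That attempt starts no move, so $|\ave_i|<\eps$ at $x^*$.
Thus $x^*\in\E$. \qedp

\section{Numerical Example}

The following run can be checked by hand. Take the undirected path
$1$--$2$--$3$ with $\eps=8$, so that $\delta=1$ and $\Delta_*=2$. The attack
$H_q=[8q+2,\,8q+6[$ satisfies Assumptions \ref{as:f} and \ref{as:d} with
$(\eta,\tau_f)=(1,8)$ and $(\kappa,\tau_d)=(2,2)$. Since
$\tau_f(1-1/\tau_d)=4>\Delta_*$, condition \eqref{eq:cond} holds. From
$x(0)=(0,16,16)$ the network makes exactly four moves:

\begin{center}
\begin{tabular}{ccccc}
\hline
node $i$ & start $s$ & $x_i(s)$ & $m_i(s)$ & end point \eqref{eq:quarter}\\
\hline
1 & 0 & 0  & 16 & 4\\
2 & 0 & 16 & 8  & 14\\
1 & 6 & 4  & 14 & 6.5\\
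2 & 6 & 14 & 10 & 13\\
\hline
\end{tabular}
\end{center}

On $[4,6]$ the attack holds the network at $(4,14,16)\notin\E$. The gap
$[6,10[$ is longer than $\Delta_*$, so the network cannot remain there. From
$t=8.5$ on the state is $x^*=(6.5,13,16)$. The three disagreements are then
$6.5$, $-3.5$ and $-3$, so $x^*\in\E$.

\section{Conclusion}

We have proved the theorem of \cite{STD} under the same bounds on DoS
frequency and duration, using only that a move has a minimum length and stops
short of the sampled mean of the neighbors. The same proof covers directed
graphs in which every node has a neighbor.

Like the theorem itself, the argument asserts that the convergence time is
finite without estimating it. On undirected graphs the Lyapunov method does
give such estimates, as in \cite{DF,STD2}. Finding good ones for directed
graphs is a natural next question.

\end{document}
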